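# How Much Sparsity Can Over-parameterized Training Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold $b$ in the ReLU makes each neuron of a randomly initialized network fire with a small probability $p$. Song, Yang and Zhang used this to run a gradient step on $m$ neurons and $n$ points in $\mathbb R^d$ in time $\widetilde O(m^{4/5}nd)$. For their network, we determine how far the threshold can be raised and what is lost by raising it.

- **Fitting.** Gradient descent fits every fixed data set if and only if $\log m-b^2\to\infty$, that is, $\omega(\sqrt{m/\log m})$ neurons fire per input. Beyond this point it fails on three points in the plane, for every sequence of step sizes.
- **Predicting.** On the high-dimensional sphere, we compute the test error of the trained finite-width network up to $o(1)$. The effective sample size is $np$, up to logarithmic factors. The factor $p$ saved per sample is therefore paid back by a factor $1/p$ in the number of samples.

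In particular, at the widths for which the $m^{4/5}$ bound was proved, the network interpolates such data while its predictions tend to zero.

## 1 Introduction

In a ReLU network, a neuron that does not fire on an input contributes nothing to the output or to the gradient. Song, Yang and Zhang [SYZ21] turned this into a provable speedup. They use the activation $\max\{z-b,0\}$, so that a neuron fires with probability $p=e^{-(1+o(1))b^2/2}$, and they locate the firing neurons by half-space reporting. The work per iteration is then about $nmp\cdot d$. Their main choice $b=\sqrt{0.4\log m}$ gives $mp\le m^{4/5}$, and their appendix reaches $m^{3/4+o(1)}$.

These exponents are the ones their convergence proof permits, and that proof concerns only the training loss. This leaves the following question.

> *How high can the threshold go before gradient descent stops working?*

A network can stop working by failing to fit or by failing to predict. We locate both transitions.

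- **The last trainable threshold is $\sqrt{\log m}$** (Theorem 6.1). Consider $\delta$-separated inputs with bounded labels, and let $b$ be large. Width $O(\delta^{-4}e^{b^2})$ suffices to reach error $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. The factor $e^{b^2}$ is necessary for convergence at any speed, and the factor $\delta^{-4}$ is necessary for this rate.
- **Sparsity acts like subsampling** (Theorem 6.2). On the sphere in high dimension, the degree-$\ell$ part of the target is learned if and only if $np\gg d^\ell/b^{2\ell-2}$, for each fixed $\ell\ge1$. Early stopping does not help. At a given width, lowering $p$ changes the running time and the test error as discarding data would, up to logarithmic factors.

**Acceleration via thresholded activations.** Later algorithms remove the exponential preprocessing of [SYZ21] while keeping the exponent $4/5$ [ALS+23], and extend the approach to other training procedures [HSWZ22, GQSW22].

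The closest work to ours is by Yang, Jiang, Zhang, Liang and Wang [YJZ+24], who also train the biases. For $b\le\sqrt{0.5\log m}$, they prove convergence at width $\widetilde\Omega(\lambda_0^{-4}n^4e^{b^2})$, where $\lambda_0$ is a normalized kernel eigenvalue. The sufficient factor $e^{b^2}$ and the use of a step size that grows with $b$ are due to them. For frozen thresholds, we prove that this factor is necessary. We also remove the factors of $n$ and $\log m$ when $b$ is large. They give a generalization upper bound in which the sparsity cancels in the worst case, whereas we compute the error itself.

**Failure outside the lazy regime.** The scale of a model determines whether it stays close to its linearization [COB19]. Boursier and Flammarion [BF25] give three points on which gradient flow from a small initialization fails at every width, because the neurons align. Our example is in the same spirit. Here the initialization is the standard one, the threshold causes the failure, and the step sizes are arbitrary.

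**Generalization of kernels and sparse codes.** A fixed nondegenerate dot-product kernel learns degree $\ell$ from about $d^\ell$ samples [GMMM21]. It is known that the high-degree or "spiky" part of a kernel acts as a ridge penalty [LR20, GMMM21, HHLS23], and our formula has the usual shape of a ridge learning curve [BCP20]. The tradeoff between sparsity and generalization has also been studied in neuroscience, for fixed features with a linear readout [BRF13, BP22]. We find the size of the effect at polynomial sparsity and prove it for the nonlinear training trajectory. Capacity bounds for sparsely activated networks [ADKM24, LSJ+26] concern a whole hypothesis class and do not identify the function that gradient descent selects.

## 2 Challenges and Techniques

**Challenge 1: Near the critical threshold, training is not lazy.** A typical firing neuron exceeds the threshold by about $1/b$. To fit a label of size one, it must move by about $1/(p\sqrt m)$, which is of order $b$ at the critical width. We therefore cannot argue that few activations flip.

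**Solution 1.** Almost every firing neuron sees only one input. We show that the error on that input essentially never changes sign. Neurons whose output weight has the same sign therefore keep firing, and they are enough for convergence.

**Challenge 2: Failure must hold for all step sizes and all times.** Large steps rule out a comparison with gradient flow. Moreover, even a few surviving neurons could eventually repair the error.

**Solution 2.** With positive labels and positively correlated inputs, every neuron with negative output weight dies before any error changes sign. Larger steps only hasten this. What remains is a convex function, and it cannot fit our labels.

**Challenge 3: The kernel entries responsible for prediction are tiny.** The diagonal of the tangent kernel is $p$, while its other entries are $O(p^2)$. An additive perturbation bound that suffices for convergence can overwhelm them.

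**Solution 3.** We control each off-diagonal entry to within $o(p^2)$ throughout training. The dynamics then reduce to ridge regression with a polynomial kernel of size $\widetilde O(p^2)$ and a ridge of about $p$. So large a ridge makes the estimator concentrate at every sample size.

## 3 Preliminaries

**Notations.** Let $\varphi$ be the standard Gaussian density, let $Q(z)=\int_z^\infty\varphi$, and put $p:=Q(b)$. Logarithms are natural and all inputs are unit vectors. For a function on $S^{d-1}$, $\|\cdot\|$ is the $L^2$ norm under the uniform probability measure, and $\Pi_\ell$ is the projection onto spherical harmonics of degree $\ell$. For a matrix, $\|\cdot\|$ is the operator norm.

### 3.1 Problem Formulation

We use the model of [SYZ21] without change.

**Definition 3.1 (Network and training).** Draw $w_r(0)\sim\mathcal N(0,I_d)$ and uniform signs $a_r$, all independently. With $\sigma_b(z)=\max\{z-b,0\}$, set
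$$f_t(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma_b(\langle w_r(t),x\rangle),\qquad u_i(t)=f_t(x_i),\qquad e(t)=y-u(t).$$
Gradient descent on $\frac12\|e\|_2^2$, with step sizes $\eta_t\ge0$, is
$$w_r(t+1)=w_r(t)+\frac{\eta_ta_r}{\sqrt m}\sum_{j=1}^n e_j(t)\,x_j\,\mathbf 1[\langle w_r(t),x_j\rangle\ge b].$$

We write $\eta$ for a constant step size and put $g_{r,i}=\langle w_r(0),x_i\rangle$. Neuron $r$ *fires* on $x$ if $\langle w_r,x\rangle\ge b$. It is *live* if it fires on some training input, and *dead* otherwise. A dead neuron never moves again. A neuron is *positive* or *negative* according to the sign of $a_r$.

### 3.2 An Exact Form of the Update

We use secant slopes, as in the averaged Jacobian of [OS19]. Let $\chi_{r,t}(x)\in[0,1]$ be the slope of $\sigma_b$ between $\langle w_r(t),x\rangle$ and $\langle w_r(t+1),x\rangle$. It equals $1$ if $r$ fires on $x$ at both times and $0$ if it fires at neither. The same rule defines it when the two arguments coincide.

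**Fact 3.2 (Secant kernel).** Define
$$M_t(x,x_j)=\frac{\langle x,x_j\rangle}{m}\sum_{r=1}^m\chi_{r,t}(x)\,\mathbf 1[\langle w_r(t),x_j\rangle\ge b].$$
Then $f_{t+1}(x)-f_t(x)=\eta_t\sum_jM_t(x,x_j)e_j(t)$. In particular, $e(t+1)=(I-\eta_tM_t)e(t)$, where $(M_t)_{ij}=M_t(x_i,x_j)$.

## 4 Fitting the Training Data

### 4.1 Convergence Above the Critical Width

**Lemma 4.1 (Convergence).** There is an absolute constant $C_0$ such that the following holds. Let $\delta\in(0,2]$ and $Y\ge1$. Suppose that $\|x_i-x_j\|_2\ge\delta$ for $i\ne j$, that $\|y\|_\infty\le Y$, and that
$$\delta^2b^2\ge C_0\log(2n),\qquad m\ge C_0Y^2\delta^{-4}e^{b^2},\qquad 0<\eta\le\frac1{2p}.$$
Then, with probability at least $1-e^{-\delta^2b^2/100}$, at every time $t$ at most $2mp$ neurons fire on each input, and
$$\|e(t)\|_\infty\le2Y(1-\eta p/8)^t.$$

The proof is in Appendix B. It also shows that an iteration costs $O(nmpd)$ after $O(mnd)$ preprocessing. For fixed data and the largest admissible $b$, this is $O(Y\delta^{-2}nd\sqrt{m/\log m})$.

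### 4.2 Failure Below the Critical Width

For $\mu\in(0,1]$ and $Y>0$, call a data set *$(\mu,Y)$-positive* if $\langle x_i,x_j\rangle\ge\mu$ and $y_i\in[\mu Y,Y]$ for all $i,j$. Let $N$ be the number of neurons that are live at time $0$.

**Lemma 4.2 (Negative neurons die).** Suppose the data are $(\mu,Y)$-positive and $Z>0$ satisfies
$$\|u(0)\|_\infty+\frac{3n}{\mu^2}\cdot\frac{NZ}{\sqrt m}\le\frac{\mu Y}2.$$
Then, for all step sizes and all $t$, at least one of the following holds:

1. $\|u(t)\|_\infty\le\mu Y/2$;
2. every negative neuron with $\max_ig_{r,i}\le b+Z$ is dead at time $t$.

*Proof.* Put $\tau_t=m^{-1/2}\sum_{k<t}\eta_k$ and $\tau^*=2Z/(\mu^2Y)$.

We show by induction that alternative 1 holds whenever $\tau_t\le\tau^*$. If it holds before time $t$, all earlier errors lie in $[\mu Y/2,3Y/2]$. Each of the $N$ neurons has then moved by at most $\frac32nY\tau^*=3nZ/\mu^2$. The hypothesis gives alternative 1 at time $t$.

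Now let $T$ be the first time with $\tau_T>\tau^*$. A negative neuron that is live at time $T$ was live at every $k<T$. Step $k$ lowered its inner product with *every* input by at least $(\eta_k/\sqrt m)\mu^2Y/2$. The total decrease exceeds $Z$, so the neuron had $\max_ig_{r,i}>b+Z$. Hence alternative 2 holds from time $T$ on. ∎

Call a function *sublinear* if it is convex and positively homogeneous, and define
$$\Delta=\inf_{h\text{ sublinear}}\ \max_i|y_i-h(x_i)|.$$

**Lemma 4.3 (Failure for all step sizes).** Fix $(\mu,Y)$-positive data with $\Delta>0$, and put $\Gamma=(\mu^3\Delta/(16n^2))^2$. Let $m\to\infty$ with $m\le\Gamma e^{b^2}$. With probability $1-o(1)$, for all step sizes and all $t$,
$$\|e(t)\|_\infty\ge\mu\Delta/2.$$

The step sizes may depend on the initialization and on the trajectory.

**Example 4.4.** Place $x_1,x_2,x_3$ on the unit circle at angles $-30^\circ,0^\circ,30^\circ$, with labels $Y/2,Y,Y/2$. These data are $(\frac12,Y)$-positive. Since $x_1+x_3=\sqrt3x_2$, every sublinear $h$ satisfies $\sqrt3h(x_2)\le h(x_1)+h(x_3)$. Thus $\sqrt3(Y-\Delta)\le Y+2\Delta$, which gives $\Delta\ge Y/6$.

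The dependence on $\delta$ in Lemma 4.1 is also sharp. Define the accumulated error $S_t=p\sum_{k<t}\eta_k\|e(k)\|_\infty$. The conclusion of Lemma 4.1 implies $S_t\le16Y$ for all $t$.

**Lemma 4.5 (The factor $\delta^{-4}$).** Fix $\delta\in(0,1/2]$. Take three consecutive points on the unit circle, with neighbors at distance $\delta$ and labels $\frac12,1,\frac12$. Let $m\to\infty$ with $m\le10^{-3}\delta^{-4}e^{b^2}$. With probability $1-o(1)$, for all step sizes and all $t$,
$$\|e(t)\|_\infty\le0.1\quad\Longrightarrow\quad S_t\ge m^{\delta^2/90}.$$

Lemmas 4.3 and 4.5 are proved in Appendix C.

## 5 Test Error of the Trained Network

Now let $(x_i,y_i)$ be i.i.d., with $x_i$ uniform on $S^{d-1}$ and $|y_i|\le1$. The target is $f^*(x)=\mathbb E[y\mid x]$, so the labels may be noisy. We let $d\to\infty$. The parameters $n,m,b,\eta$ and the label distribution may depend on $d$.

**Assumption 5.1.** Put $D=np+\log d$. For a fixed constant $A\ge1$,
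$$m\le d^A,\qquad p\le d^{-1/A},\qquad mp^2\ge D^{10},\qquad 0<\eta\le\frac1{pD}.$$

These conditions imply $n\le m$ and $b^2=\Theta(\log d)$. They allow $b=\sqrt{c\log m}$ for every fixed $c\in(0,1)$. For each such $c$, they allow $np$ to be any fixed power of $d$, once $m$ is a sufficiently large power of $d$.

Let $P_b(\rho)$ be the probability that two standard Gaussians with correlation $\rho$ are both at least $b$. The shifted tangent kernel of [SYZ21] is $K(\rho)=\rho P_b(\rho)$. Mehler's formula gives
$$P_b(\rho)=\sum_{j\ge0}c_j\rho^j,\qquad c_0=p^2,\qquad c_j=\frac{\varphi(b)^2\,\mathrm{He}_{j-1}(b)^2}{j!}\ \ (j\ge1),\qquad \sum_jc_j=p,$$
where $\mathrm{He}_j$ is the monic probabilists' Hermite polynomial. Set
$$L=\lceil8A\rceil,\qquad K_L(\rho)=\sum_{j<L}c_j\rho^{j+1},\qquad q=p-K_L(1).$$
Let $\tilde\nu_\ell$ be the eigenvalue, on harmonics of degree $\ell$, of the integral operator with kernel $\frac nqK_L(\langle x,x'\rangle)$. Finally, define
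$$\nu_0=np\,\frac{b^2}d,\qquad \nu_\ell=np\,\frac{\ell\,b^{2\ell-2}}{d^\ell}\quad(\ell\ge1).\tag{1}$$

The next three lemmas hold under Assumption 5.1. Implicit constants may depend on $A$.

**Lemma 5.2 (Spectrum).** We have $K_L(1)=O(p^2b^{2L})$ and $q=(1-o(1))p$. For $\ell\le L$, $\tilde\nu_\ell=(1+o(1))\nu_\ell$. For $\ell>L$, $\tilde\nu_\ell=0$ and $\nu_\ell=o(1)$ uniformly in $\ell$.

*Proof.* Since $\varphi(b)\sim bp$, we have $c_j\sim p^2b^{2j}/j!$ for each fixed $j$. This gives the first two claims.

By the Funk–Hecke formula, the kernel $\langle x,x'\rangle^j$ has eigenvalue
$$\frac{j!}{2^i\,i!\;d(d+2)\cdots(d+2\ell+2i-2)}$$
on degree $\ell$ if $j=\ell+2i$ for an integer $i\ge0$, and eigenvalue $0$ otherwise. For $1\le\ell\le L$, the term $j=\ell$ of $K_L$ contributes $(1+o(1))\ell p^2b^{2\ell-2}/d^\ell$. For $\ell=0$, the first nonzero term is $j=2$, which contributes $(1+o(1))p^2b^2/d$. In both cases the later terms are smaller by a factor $O(b^4/d)$.

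For $\ell>L$ and large $d$, we have $\nu_\ell\le m(2b^2/d)^\ell\le d^{A-L/2}$. ∎

We compare the network with the following linear process:
$$H=qI+\big(K_L(\langle x_i,x_j\rangle)\big)_{i,j},\qquad \tilde e(t)=(I-\eta H)^te(0),\qquad \tilde f_t(x)=\eta\sum_{k<t}\sum_jK_L(\langle x,x_j\rangle)\,\tilde e_j(k).$$

**Lemma 5.3 (From the network to a kernel).** With probability $1-o(1)$, all of the following hold:

1. $qI\preceq H\preceq pDI$;
2. $\|e(t)\|_2\le2\sqrt n(1-\eta q/2)^t$ for all $t$;
3. $(1+o(1))mp$ neurons fire on each training input at every time;
4. $\sup_t\|f_t-\tilde f_t\|=o(1)$.

**Lemma 5.4 (From the kernel to a deterministic curve).** Define
$$\beta_\ell(t)=\frac{\tilde\nu_\ell}{1+\tilde\nu_\ell}\Big(1-\big(1-\eta q(1+\tilde\nu_\ell)\big)^t\Big),\qquad F_t=\sum_{\ell\le L}\beta_\ell(t)\,\Pi_\ell f^*.$$
For large $d$, each $\beta_\ell(t)$ is nondecreasing in $t$, with limit $\tilde\nu_\ell/(1+\tilde\nu_\ell)$. Moreover, $\sup_t\|\tilde f_t-F_t\|\to0$ in probability.

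These two lemmas are proved in Appendices D and E.

## 6 Main Results

**Theorem 6.1 (Main result I: the last trainable threshold).** Let $b=b(m)\to\infty$ as $m\to\infty$. The following are equivalent.

1. For every fixed data set with distinct unit inputs and real labels, there are step sizes for which $e(t)\to0$ with probability $1-o(1)$.
2. $\log m-b^2\to\infty$.
3. $mp=\omega(\sqrt{m/\log m})$.

*Proof.* Condition 2 implies condition 1 by Lemma 4.1. If condition 2 fails, then $me^{-b^2}$ is bounded along a subsequence. Along it, Lemma 4.3 applies to Example 4.4 with a large enough fixed $Y$, so condition 1 fails.

By Fact A.1(a), $mp=\Theta(\sqrt m\cdot\sqrt{me^{-b^2}}/b)$. Under condition 2 we eventually have $b\le\sqrt{\log m}$, which gives condition 3. Along a subsequence where $me^{-b^2}$ is bounded we have $b=\Omega(\sqrt{\log m})$, so condition 3 fails. ∎

**Theorem 6.2 (Main result II: the learning curve).** Under Assumption 5.1, with $\nu_\ell$ as in (1), let
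$$\mathcal R=\sum_{\ell\ge0}\frac{\|\Pi_\ell f^*\|^2}{(1+\nu_\ell)^2}.$$
With probability $1-o(1)$, gradient descent converges to a network $f_\infty$ that interpolates the data, and
$$\|f_\infty-f^*\|^2=\mathcal R+o(1),\qquad \inf_{t\ge0}\|f_t-f^*\|^2=\mathcal R+o(1).$$

*Proof.* By Lemma 5.3 the errors are summable, so the weights converge to an interpolating network. Lemmas 5.3 and 5.4 give $\sup_t\|f_t-F_t\|=o(1)$. By orthogonality,
$$\|F_t-f^*\|^2=\sum_\ell(1-\beta_\ell(t))^2\|\Pi_\ell f^*\|^2.$$
This is at most $1$ and decreases to $\sum_\ell(1+\tilde\nu_\ell)^{-2}\|\Pi_\ell f^*\|^2$. By Lemma 5.2, the limit is $\mathcal R+o(1)$. ∎

An iteration involves $(1+o(1))m\cdot np$ firing pairs. Apart from the logarithmic powers of $b$ in (1), the single quantity $np$ therefore determines both the work per neuron and the test error.

**Corollary 6.3 (The $m^{4/5}$ regime).** For the data of Section 5, let $b=\sqrt{0.4\log m}$, $m=d^{\Theta(1)}$ and $0<\eta\le1/(pD)$. If $m\ge n^4e^{b^2}$, then with probability $1-o(1)$ the training loss tends to zero, while $\sup_t\|f_t\|=o(1)$.

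*Proof.* We have $p\le m^{-1/5}$ and $n\le m^{3/20}$, so $np\le m^{-1/20}$. Also $mp^2=m^{3/5-o(1)}$, so Assumption 5.1 holds. Every $\tilde\nu_\ell$ tends to zero, and Lemmas 5.3 and 5.4 finish the proof. ∎

The convergence theorem of [SYZ21] uses $m=\widetilde\Omega(\lambda^{-4}n^4)$ and $\eta=\lambda/(4n^2)$, where $\lambda\le p$ is the least eigenvalue of the kernel matrix. These choices satisfy the conditions $m\ge n^4e^{b^2}$ and $\eta\le 1/(pD)$ of the corollary.

## 7 Discussion and Limitations

Thresholding can lower the number of firing neurons to about $\sqrt m$ and still fit every fixed data set, and it can go no further. On isotropic high-dimensional data, polynomial savings per sample are cancelled by the additional samples required.

Both theorems concern the model of Definition 3.1, in which the threshold and the output layer are frozen. They are not lower bounds for other training algorithms.

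The location of the fitting transition depends on the normalization $1/\sqrt m$, since rescaling the output amounts to rescaling the labels. Lemma 4.1 also requires $b^2\gtrsim\delta^{-2}\log n$, so its width is polynomial in $n$ only at constant separation.

Theorem 6.2 does not cover fixed dimension, and we have not optimized the exponent $10$ in Assumption 5.1. The theorem measures the squared error of the network's own output, and that error comes from shrinkage. It leaves open how much can be recovered by recalibrating the output after training or by using only its sign.

---

**Roadmap.** Appendix A collects probability estimates. Appendices B and C prove the remaining lemmas of Section 4. Appendices D and E prove those of Section 5.

## A Probability Tools

**Fact A.1 (Gaussian tails).** For $b\ge2$:

- (a) $\varphi(b)/(2b)\le p\le\varphi(b)/b$;
- (b) $Q(z)\le p\,e^{-(z^2-b^2)/2}$ for $z\ge b$;
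- (c) $e^{-2b|h|}\le Q(b+h)/p\le e^{2b|h|}$ for $|h|\le1$;
- (d) $\mathbb E f_0(x)^2\le2p/b^2$ for every unit vector $x$.

*Proof.* Mills' inequalities state that $z\le\varphi(z)/Q(z)\le z+1/z$ for $z>0$. They give (a). Integrating $(\log Q)'=-\varphi/Q$ gives (b) and (c). For (d), independence of the signs gives $\mathbb Ef_0(x)^2=\int_0^\infty2hQ(b+h)\,dh$, and $Q(b+h)\le pe^{-bh}$ by (b). ∎

**Claim A.2 (Firing on two inputs).** Suppose $b^2=\Theta(\log d)$, $|\rho|\le d^{-1/4}$ and $0\le R\le1/b$. Then, for large $d$,
$$P_{b-R}(\rho)=O(p^2),\qquad P_{b-R}(\rho)-P_{b+R}(\rho)=O(bRp^2).$$

*Proof.* Condition on the first Gaussian having value $z\in[0,2b]$. The second then has variance at most $1$ and mean at most $2b|\rho|\le1/b$. It is therefore at least $b-R$ with probability at most $Q(b-2/b)\le e^4p$. Thus
$$P_{b-R}(\rho)\le e^4p\,Q(b-R)+Q(2b)=O(p^2).$$
For the difference, one Gaussian must lie in $[b-R,b+R]$ while the other is at least $b-R$. This has probability at most $2e^4p\,(Q(b-R)-Q(b+R))$, which is $O(bRp^2)$ by Fact A.1(c). ∎

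**Lemma A.3 (Matrix Chernoff, [Tro15, Theorem 5.1.1]).** Let $X_i$ be finitely many independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le\kappa$ and $\sum_i\mathbb EX_i=I$. Then $\Pr[\lambda_{\min}(\sum_iX_i)\le1/2]\le ke^{-1/(8\kappa)}$.

## B Convergence Analysis

We prove Lemma 4.1, taking $C_0$ sufficiently large throughout. Put
$$\Lambda=\delta^2b^2,\qquad R=\delta^2b/32,\qquad \epsilon=e^{-\Lambda/32},\qquad s=\eta p\le1/2.$$
Fact A.1(a) and the width assumption give
$$\frac{16Y}{p\sqrt m}\le R,\qquad mp=\Omega(C_0\Lambda).\tag{2}$$

### B.1 Classifying the neurons

Call $r$ *shared* if $g_{r,i}\ge b-R$ for at least two indices $i$. Call it *private to $i$* if $g_{r,i}\ge b$ and it is not shared. Every other neuron is dead at time $0$.

**Claim B.1.** With probability at least $1-e^{-\Lambda/100}$:

1. $\|u(0)\|_\infty\le1$;
2. for each $i$, at most $\frac32mp$ neurons have $g_{r,i}\ge b$, and at least $mp/3$ neurons of each sign have $g_{r,i}\ge b+\frac1{10b}$;
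3. at most $\epsilon mp/n$ neurons are shared.

*Proof.* By Fact A.1(d), item 1 fails with probability at most $np\le ne^{-\Lambda/8}$.

In item 2, the first count has mean $mp$. The other two have mean at least $\frac12e^{-1/5}mp>0.4mp$, by Fact A.1(c). Chernoff's bound and (2) give failure probability at most $3ne^{-\Lambda}$.

For $i\ne j$, the variance of $g_{r,i}+g_{r,j}$ is at most $4-\delta^2$. When $\delta<2$,
$$\frac{4(b-R)^2}{4-\delta^2}\ge b^2\Big(1-\frac{\delta^2}{16}\Big)\Big(1+\frac{\delta^2}4\Big)\ge b^2+\frac\Lambda8.$$
By Fact A.1(b), both coordinates are at least $b-R$ with probability at most $p\epsilon^2$. When $\delta=2$, this probability is zero. By Markov's inequality, item 3 fails with probability at most $n^3\epsilon$.

The total failure probability is at most $5n^3e^{-\Lambda/32}\le e^{-\Lambda/100}$. ∎

Assume these events. Let $\varsigma_i\in\{\pm1\}$ be the sign of $e_i(0)$, chosen arbitrarily if $e_i(0)=0$. Define
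$$G_i=\Big\{r\text{ private to }i:\ a_r=\varsigma_i,\ g_{r,i}\ge b+\tfrac1{10b}\Big\}.$$
Then $|G_i|\ge(1/3-\epsilon)mp\ge mp/4$.

### B.2 The induction

We show that the following statements hold at all times.

- (I) A neuron private to $i$ fires on no other training input.
- (II) Every neuron in $G_i$ fires on $x_i$.

Both hold at time $0$. Suppose they hold through time $t$.

**Progress per iteration.** Fix $k<t$. By (I), only shared neurons contribute to off-diagonal entries of $M_k$. Only shared neurons and neurons private to $i$ contribute to $(M_k)_{ii}$. By (II), each neuron of $G_i$ contributes exactly $1/m$ to that entry. Hence
$$\frac p4\le(M_k)_{ii}\le2p,\qquad \sum_{j\ne i}|(M_k)_{ij}|\le\epsilon p.\tag{3}$$
In particular, $1-\eta(M_k)_{ii}\in[0,1-s/4]$. Since $\epsilon\le1/8$, Fact 3.2 gives $\|e(k)\|_\infty\le2Y(1-s/8)^k$ for all $k\le t$. Summing and using (2),
$$\frac\eta{\sqrt m}\sum_{k\le t}\|e(k)\|_\infty\le\frac{16Y}{p\sqrt m}\le R.\tag{4}$$

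**Proof of (I).** Through time $t$, a neuron private to $i$ has fired only on $x_i$. By (4), it has moved by at most $R$ at time $t+1$. Since $g_{r,j}<b-R$ for $j\ne i$, statement (I) persists.

**Proof of (II).** Let $v_i(k)=\max\{-\varsigma_ie_i(k),0\}$ be the part of the error that has the wrong sign. Then $v_i(0)=0$, and (3) gives, for $k<t$,
$$v_i(k+1)\le(1-s/4)v_i(k)+s\epsilon\|e(k)\|_\infty.$$
Therefore $\sum_{k\le t}v_i(k)\le4\epsilon\sum_{k<t}\|e(k)\|_\infty$. For $r\in G_i$,
$$\langle w_r(t+1),x_i\rangle=g_{r,i}+\frac\eta{\sqrt m}\sum_{k\le t}\varsigma_ie_i(k)\ \ge\ b+\frac1{10b}-4\epsilon R\ \ge\ b.$$
The second step uses (4), and the last uses $4\epsilon R=\Lambda e^{-\Lambda/32}/(8b)$.

This closes the induction and proves the error bound. By (I), at most $(\frac32+\epsilon)mp\le2mp$ neurons fire on each input. ∎

To implement an iteration, evaluate each private neuron on its own input and each shared neuron on all inputs. This takes $O(nmpd)$ time.

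## C Failure Analysis

Both proofs use the event $\max_{r,i}g_{r,i}\le2\sqrt{\log m}$, which has probability at least $1-n/m$. If $m\le\Gamma e^{b^2}$, then Fact A.1(a) also gives
$$b^2\ge\log m-\log\Gamma,\qquad \mathbb EN\le nmp\le\frac{n\sqrt{\Gamma m}}{\sqrt{2\pi}\,b}.\tag{5}$$

### C.1 Proof of Lemma 4.3

Take $Z=2\sqrt{\log m}$. For large $m$, (5) gives $\mathbb EN\le n\sqrt{\Gamma m}/Z$. This bound tends to infinity and $N$ is binomial, so with probability $1-o(1)$,
$$\gamma:=\frac{NZ}{\sqrt m}\le2n\sqrt\Gamma=\frac{\mu^3\Delta}{8n}.$$
We have $\|u(0)\|_\infty\le\gamma$. Taking $h=0$ in the definition of $\Delta$ shows that $\Delta\le Y$. Thus $\gamma(1+3n/\mu^2)\le\mu Y/2$, and Lemma 4.2 applies.

Under its first alternative, every error is at least $\mu Y/2\ge\mu\Delta/2$.

Under its second alternative, every negative neuron is dead. Define
$$h(x)=\frac1{\sqrt m}\sum_r\max\{\langle w_r(t),x\rangle,0\},$$
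where the sum runs over the positive neurons that were live at time $0$. This function is sublinear, and $|u_i(t)-h(x_i)|\le Nb/\sqrt m$ for all $i$. Either $N=0$ or $b\le Z$, so this difference is at most $\gamma$. Hence $\|e(t)\|_\infty\ge\Delta-\gamma\ge\Delta/2$. ∎

### C.2 Proof of Lemma 4.5

The data are $(\frac12,1)$-positive, and $x_1+x_3=(2-\delta^2)x_2$. We may assume $b\le2\sqrt{\log m}$, since otherwise every neuron is dead.

Put $\zeta=\delta^2/30$, and call $r$ an *outlier* if $\max_ig_{r,i}>(1+\zeta)b$. With probability $1-o(1)$:

- $\|u(0)\|_\infty\le0.1$, by Fact A.1(d);
- $Nb/\sqrt m\le0.1\,\delta^{-2}$, by (5) with $\Gamma=10^{-3}\delta^{-4}$ and Chernoff's bound;
- there are at most $mp\,e^{-\zeta b^2/2}$ outliers, by Fact A.1(b) and Markov's inequality.

Lemma 4.2 applies with $Z=\zeta b$, because $0.1+36\cdot0.1/30\le1/4$. If $\|e(t)\|_\infty\le0.1$, then $u_2(t)\ge0.9$, so every live negative neuron is an outlier.

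Write $u(t)=u^+-u^-$, separating positive and negative neurons. For every $w$,
$$\sigma_b(\langle w,x_1\rangle)+\sigma_b(\langle w,x_3\rangle)\ge(2-\delta^2)\,\sigma_b(\langle w,x_2\rangle)-\delta^2b.$$
This follows from $\sigma_b(z)\ge z-b$ when $\langle w,x_2\rangle\ge b$, and it is trivial otherwise. Summing over the live positive neurons gives $u_1^++u_3^+\ge1.75\cdot0.9-0.1$. Since $u_1(t)+u_3(t)\le1.2$, we obtain $u_1^-+u_3^-\ge1/4$.

Each neuron has moved by at most $3S_t/(p\sqrt m)$. Only outliers contribute to $u^-$, so
$$\frac14\le2e^{-\zeta b^2/2}\big(2p\sqrt{m\log m}+3S_t\big).$$
By (5), $p\sqrt{m\log m}=O_\delta(1)$ and $e^{b^2}=\Omega_\delta(m)$. Thus $S_t\ge m^{\zeta/3}$ for large $m$. ∎

## D From the Network to a Kernel

We prove Lemma 5.3. In this appendix, put $R=D^{-2.9}$ and $\epsilon=D^{-2.25}$. Since $b=O(\sqrt D)$, we have $bR=o(\epsilon)$. A probability is *negligible* if it decays faster than every power of $d$.

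### D.1 Events at initialization

Call a pair $(x,x')$ *good* if $\rho=\langle x,x'\rangle$ satisfies $|\rho|\le d^{-1/4}$ and, for both $z=b-R$ and $z=b+R$,
$$\Big|\frac1m\#\{r:\langle w_r(0),x\rangle\ge z,\ \langle w_r(0),x'\rangle\ge z\}-P_b(\rho)\Big|\le\epsilon p^2.$$

**Claim D.1.** With probability $1-o(1)$:

1. every pair $(x_i,x_j)$ with $i\ne j$ is good;
2. the set $\mathcal B$ of points $x$ for which some $(x,x_j)$ is not good has measure at most $m^{-4}$;
3. $\big|\frac1m\#\{r:g_{r,i}\ge b\pm R\}-p\big|\le\epsilon p$ for all $i$ and both signs;
4. every set $J_r=\{j:g_{r,j}\ge b-R\}$ has size $O(D)$;
5. $\|u(0)\|_2^2\le np$ and $\|f_0\|^2\le p$.

*Proof.* For independent uniform $x,x'$, we have $\Pr[|\rho|>d^{-1/4}]\le2e^{-\sqrt d/2}$. Otherwise, Claim A.2 shows that the two frequencies have conditional means $P_b(\rho)+o(\epsilon p^2)=O(p^2)$. By Chernoff's bound, the pair then fails to be good with probability at most $4\exp(-\Omega(\epsilon^2mp^2))$. This is negligible because $\epsilon^2mp^2\ge D^5$.

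A union bound gives item 1, and Markov's inequality gives item 2. Item 3 follows from the same Chernoff argument, using Fact A.1(c). Item 5 follows from Fact A.1(d) and Markov's inequality.

For item 4, a standard Gaussian vector has norm in $[(1-b^{-2})\sqrt d,(1+b^{-2})\sqrt d]$ except with negligible probability. Condition on weights that all satisfy this, and write a uniform $x$ as a normalized Gaussian vector. Then
$$\Pr_x[\langle w_r(0),x\rangle\ge b-R]\le Q(b-3/b)+e^{-\Omega(d/b^4)}=O(p).$$
So $|J_r|$ is binomial with mean $O(np)$. Chernoff's bound and a union bound over the $m\le d^A$ neurons finish the proof. ∎

Assume these events from now on. For a good pair,
$$|K(\rho)-K_L(\rho)|\le p|\rho|^{L+1}\le pm^{-2}=o(\epsilon p^2).$$
Together with Claim A.2, this gives $|K_L(\rho)|\le p^2$. The diagonal entries of $H$ equal $p$, and the kernel $K_L$ is positive semidefinite. Hence $qI\preceq H\preceq p(1+np)I\preceq pDI$, which is part 1 of the lemma.

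### D.2 Bounding the movement of weights

We show by induction that every neuron stays within distance $R$ of its initial value. Suppose this holds through time $t$, and let $k<t$.

The summand of neuron $r$ in Fact 3.2 lies in $[0,1]$. It equals $1$ if the initial inner products with $x$ and $x_j$ are both at least $b+R$. It equals $0$ if either is below $b-R$. Therefore, for every good pair $(x,x_j)$ and every $i$,
$$|M_k(x,x_j)-K_L(\langle x,x_j\rangle)|\le\epsilon p^2,\qquad |(M_k)_{ii}-p|\le\epsilon p.\tag{6}$$

It follows that $\|M_k-H\|\le\epsilon pD\le q/2$. Since $\eta\le1/(pD)$, we get $\|I-\eta M_k\|\le1-\eta q/2$. With $\|e(0)\|_2\le2\sqrt n$, this yields
$$\|e(k)\|_2\le2\sqrt n(1-\eta q/2)^k\quad(k\le t),\qquad \eta\sum_{k\le t}\|e(k)\|_2\le\frac{5\sqrt n}p.\tag{7}$$

We also need a bound on each coordinate. The off-diagonal entries of $M_k$ are at most $2p^2$ in absolute value, so
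$$|e_i(k+1)|\le(1-\eta p/2)|e_i(k)|+2\eta p^2\sqrt n\,\|e(k)\|_2.$$
Summing, and using (7) and $|e_i(0)|\le1+\sqrt{np}$, we obtain
$$\eta\sum_{k\le t}|e_i(k)|\le\frac2p\big(|e_i(0)|+10np\big)=O(D/p).$$

Through time $t$, neuron $r$ has fired only on inputs indexed by $J_r$. Thus
$$\|w_r(t+1)-w_r(0)\|_2=O\Big(\frac{|J_r|\,D}{p\sqrt m}\Big)=O(D^{-3})\le R,$$
where the second step uses $p\sqrt m\ge D^5$.

This closes the induction, so (6) and (7) hold at all times. Part 2 of the lemma is (7), and part 3 follows from item 3 of Claim D.1.

### D.3 Comparing the predictions

Let $\xi(k)=e(k)-\tilde e(k)$. Then $\xi(0)=0$ and
$$\xi(k+1)=(I-\eta H)\xi(k)-\eta(M_k-H)e(k).$$
Using $\|I-\eta H\|\le1-\eta q$ and (7),
$$\eta\sum_k\|\xi(k)\|_2\le\frac{\epsilon pD}q\cdot\frac{5\sqrt n}p=O(\epsilon D\sqrt n/p).$$

For $x\notin\mathcal B$, Fact 3.2 and (6) give
$$|f_t(x)-f_0(x)-\tilde f_t(x)|\le\epsilon p^2\sqrt n\;\eta\sum_k\|e(k)\|_2+p^2\sqrt n\;\eta\sum_k\|\xi(k)\|_2=O(\epsilon D^2)=O(D^{-1/4}).$$

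For every $x$, we have $|f_t(x)-f_0(x)|\le\sqrt mR\le m$. Also $|K_L|\le p$ and $\eta\sum_k\|\tilde e(k)\|_2\le2\sqrt n/q$, so $|\tilde f_t(x)|\le3n\le3m$. The set $\mathcal B$ therefore contributes $O(1/m)$ to the $L^2$ norm of $f_t-f_0-\tilde f_t$. Since $\|f_0\|\le\sqrt p$, part 4 follows. ∎

## E From the Kernel to the Learning Curve

We prove Lemma 5.4 by adapting the operator concentration argument for ridge regression [CD07] to the whole trajectory.

Put $s=\eta q\le1/D$. By Lemma 5.2, $\tilde\nu_\ell\le np$ for large $d$. Thus $s(1+\tilde\nu_\ell)\le1$, which gives the monotonicity and the limit of $\beta_\ell$.

### E.1 Passing to feature space

Write $K_L(\langle x,x'\rangle)/q=\langle\psi(x),\psi(x')\rangle$, where $\psi$ has dimension at most $Ld^L$. By Lemma 5.2,
$$\|\psi(x)\|_2^2=\kappa:=K_L(1)/q\le d^{-1/(2A)}.$$
Let $\Psi$ be the matrix with rows $\psi(x_i)$. Put $\hat B=I+\Psi^\top\Psi$ and $B=\mathbb E\hat B$. Since $H=q(I+\Psi\Psi^\top)$, on the events of Claim D.1 the spectrum of $\hat B$ lies in $[1,1/s]$.

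Apply Lemma A.3 to the matrices $B^{-1/2}\psi(x_i)\psi(x_i)^\top B^{-1/2}$, together with $\lceil1/\kappa\rceil$ equal deterministic matrices summing to $B^{-1}$. It shows that $B\preceq2\hat B$ with probability $1-o(1)$. On this event, every vector $\theta$ satisfies
$$\|\langle\theta,\psi\rangle\|^2=\frac1n\,\theta^\top(B-I)\theta\le\frac2n\|\hat B^{1/2}\theta\|_2^2.\tag{8}$$

The coefficient vector of $\tilde f_t$ with respect to $\psi$ is
$$s\sum_{k<t}(I-s\hat B)^k\,\Psi^\top e(0)=\big(I-(I-s\hat B)^t\big)\hat B^{-1}\Psi^\top\big(y-u(0)\big).$$
Since $\|\hat B^{-1/2}\Psi^\top\|\le1$, inequality (8) bounds the contribution of $u(0)$ to $\tilde f_t$ by $\sqrt{2/n}\,\|u(0)\|_2\le\sqrt{2p}$ in $L^2$.

### E.2 Comparing with the population dynamics

Let $\theta_t$ be the contribution of $y$ to the coefficient vector, and let $\bar\theta_t$ be its population analogue. Both start at zero and satisfy
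$$\theta_{t+1}=(I-s\hat B)\theta_t+s\Psi^\top y,\qquad \bar\theta_{t+1}=(I-sB)\bar\theta_t+sn\,\mathbb E[y\psi(x)].$$
The function $\langle\bar\theta_t,\psi\rangle$ evolves by the map
$$F\mapsto(1-s)F+s\sum_\ell\tilde\nu_\ell\,\Pi_\ell(f^*-F),$$
so it equals $F_t$.

For a function $h(x,y)$, define
$$V(h)=\sum_ih(x_i,y_i)\psi(x_i)-n\,\mathbb E[h\psi].$$
By independence, $\mathbb E\|V(h)\|_2^2\le n\kappa\,\mathbb Eh^2$. Subtracting the two recursions gives
$$\theta_{t+1}-\bar\theta_{t+1}=(I-s\hat B)(\theta_t-\bar\theta_t)+sV(y-F_t).$$
Because $\beta_\ell(t)\in[0,1]$, for every $t$ we have
$$\|V(y-F_t)\|_2\le V^*:=\|V(y)\|_2+\sum_{\ell\le L}\|V(\Pi_\ell f^*)\|_2,\qquad \mathbb EV^*\le(L+2)\sqrt{n\kappa}.$$

For $a\in[1,1/s]$ and $j\ge1$,
$$\sqrt a\,(1-sa)^j\le e^{-sj/2}\sqrt a\,e^{-saj/2}\le e^{-sj/2}(sj)^{-1/2}.$$
Consequently,
$$s\sum_{j\ge0}\|\hat B^{1/2}(I-s\hat B)^j\|\le\sqrt s+\int_0^\infty e^{-z/2}z^{-1/2}\,dz\le4.$$
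Unrolling the recursion gives $\|\hat B^{1/2}(\theta_t-\bar\theta_t)\|_2\le4V^*$ for all $t$. Combining this with (8) and the bound for $u(0)$,
$$\sup_t\|\tilde f_t-F_t\|\le\sqrt{2p}+4\sqrt{2/n}\;V^*.$$
The right-hand side has expectation $O(\sqrt p+\sqrt\kappa)=o(1)$, and Markov's inequality completes the proof. ∎
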